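# Synchronized oscillations from rest in Gaussian balanced networks: the threshold √(n log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random neuronal networks in which excitation and inhibition cancel can synchronize and oscillate. The usual explanation keeps the rightmost eigenvalues of the connectivity and discards the terms that are nonlinear in the fluctuations. We study the full network of $n$ tanh neurons, with Gaussian disorder of any fixed strength $\sigma>1$, zero row sums, and a rank-one excitatory-inhibitory structure of strength $\mu$. If $\mu/\sqrt{n\log n}\to\infty$, then with probability tending to one, sufficiently small perturbations of rest in almost every direction stay synchronized forever and converge to the same stable limit cycle. The mean activity approaches a square wave whose period, of order $(n\log n)^{1/4}$, has an explicit limit law. The condition on $\mu$ is necessary for this statement. If $1\le\mu=O(\sqrt{n\log n})$, then with probability bounded below some arbitrarily small perturbations raise the spread of the neurons to $n^{-\alpha}$, for any fixed $\alpha>0$. Above the threshold the spread stays below $n^{-1/4+o(1)}$.

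## I. INTRODUCTION

A large disordered network has many unstable modes, and there is no obvious reason for two of them to govern its long-time behavior. Balanced neuronal networks appear to behave in just this way.

We consider the model of García del Molino, Pakdaman, Touboul and Wainrib [1],
$$\dot x=-x+J\,S(x),\qquad J=\mu\,\mathbf 1m^t+\sigma\xi,\qquad S=\tanh. \tag{1}$$
The deterministic vector $m\in\mathbb R^n$ describes the excitatory-inhibitory structure. We assume $\sum m_j=0$, $\sum m_j^2=1$ and $\max|m_j|\to0$. The disorder is $\xi=XP$, where $X$ has independent $N(0,1/n)$ entries and $P$ is the orthogonal projection on the space $H$ of vectors with zero sum. Thus every row of $J$ sums to zero. Throughout, $\sigma>1$ is fixed and $\mu=\mu_n\ge1$.

Without structure, mean-field theory predicts asynchronous chaos [2]. Under balance the structure does not change the spectrum [3,4]. Nevertheless, the simulations of [1] show synchronized equilibria or oscillations for large $\mu$, according to whether the rightmost eigenvalue of $\xi$ is real or complex. The authors explain this near the onset of instability by a truncated model in two or three variables.

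Landau and Sompolinsky [5] found that the mean activity tunes the gain to its critical value, and related the period to the rightmost eigenvalue. Their simulations suggest that regular behavior requires $\mu$ to grow roughly like $\sqrt n$. Hayakawa and Fukai [6] developed a mean-field theory for fixed $\mu$ and argued that regular solutions are then a finite-size effect. Other effects of row balance are studied in [7,8]. To our knowledge, the synchronized cycle has not been established for the large nonlinear network.

Bifurcation theory does not reach this question. For fixed $\sigma>1$ the rest state has of order $n$ unstable directions. The leading pair is separated from the others by only $(n\log n)^{-1/2}$, while at the threshold the discarded terms reach relative size about $n^{-1/4}$. We handle them with a random norm in which the connectivity acts on entrywise products as it would on independent noise.

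## II. MAIN RESULTS

Products and functions of vectors are taken entrywise. We write $\langle v\rangle=n^{-1}\sum v_i$, $|v|=\langle v^2\rangle^{1/2}$, $|v|_\infty=\max|v_i|$ and $m\cdot v=\sum m_iv_i$. The mean activity is $z=\langle x\rangle$ and the vector of deviations is $y=Px$. "With high probability" (w.h.p.) means with probability tending to one.

W.h.p. the rightmost eigenvalues of $\xi$ are a nonreal pair $\lambda_{1,2}=\rho\pm i\omega$, $\omega>0$. Call $x_0$ *generic* if $Px_0$ has a nonzero spectral component on the corresponding modes of $P\xi P$. This excludes a subspace of codimension two. Let $z_*>0$ solve $\sigma S'(z_*)=1$.

**Theorem 1.** *Suppose $\mu/\sqrt{n\log n}\to\infty$. W.h.p., (1) has a hyperbolic attracting periodic orbit $\Gamma=-\Gamma$ with the following properties.*

*(a) For every generic $x_0$ and all $0<\delta<\delta_0(x_0,J)$, the solution starting at $\delta x_0$ converges to $\Gamma$ and satisfies*
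$$\sup_{t\ge0}\,\max_i|x_i(t)-z(t)|\le n^{1/4+o(1)}/\mu\le n^{-1/4+o(1)}.$$

*(b) The minimal period $T$ satisfies $\omega T\to2\pi$ in probability. With $\mathcal N$ a standard Gaussian variable,*
$$\frac{T}{(n\log n)^{1/4}}\ \Longrightarrow\ \frac{2^{5/4}\pi}{|\mathcal N|}.$$

*(c) On $\Gamma$, with a suitable origin of time, $z(Tt)\to z_*\operatorname{sgn}\cos2\pi t$ in probability whenever $\cos2\pi t\ne0$.*

**Theorem 2.** *Suppose $1\le\mu\le C_*\sqrt{n\log n}$. There is $c_*=c_*(\sigma,C_*)>0$ such that, for every $\alpha>0$ and all large $n$, the following holds with probability at least $c_*$.*

*(a) For every generic $x_0$ there are arbitrarily small $\delta>0$ for which the solution starting at $\delta x_0$ reaches $|y|\ge n^{-\alpha}$.*

*(b) If also $\mu\ge\sqrt{n\log n}/C_*$, the values of $\log(1/\delta)$ for which this happens have lower density $1-o(1)$ in $(0,\infty)$.*

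Thus the conclusion of Theorem 1(a) holds w.h.p. if and only if $\mu/\sqrt{n\log n}\to\infty$.

The threshold comes from the switches between $z_*$ and $-z_*$. The deviations rotate at frequency $\omega$ and drive the mean through $\mu\,m\cdot y$. As $y$ becomes orthogonal to $m$, it must grow in order to sustain the mean, and it reaches size $1/(\mu\omega)$. The quadratic input $\mu\,m\cdot y^2$ is then of order
$$\varepsilon=\frac1{\mu\omega^2}\asymp\frac{\sqrt{n\log n}}{\mu}.$$
If $\varepsilon$ is not small, this input can pin $z$ near zero, where the gain is supercritical.

Below, $a\prec b$ and $a=O_\prec(b)$ mean $|a|\le n^{o(1)}b$.

## III. REDUCED MODEL

We first make an exact change of variables. Give $H$ the scalar product $\langle vw\rangle$ and let $W=PXP|_H$. In an orthonormal basis, $W$ has independent $N(0,1/n)$ entries. Its eigenvalues $\lambda_i$ are the nonzero eigenvalues of $\xi$.

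The disorder contributes $\sigma n^{-1}(PX^t\mathbf 1)\cdot S(x)$ to $\dot z$. The vector $\sigma n^{-1}PX^t\mathbf 1$ is independent of $W$, has zero sum, and has Euclidean length $O(n^{-1/2})$ w.h.p. We condition on it and absorb it into $\mu m$. This preserves the assumptions on $m$ and multiplies $\mu$ by $1+o(1)$. Then
$$\dot z=-z+\mu\,m\cdot S(x),\qquad \dot y=-y+\sigma WPS(x).$$

We have $S(z+y)=S(z)+S'(z)f(y)$, where
$$f(y)=\frac{\tanh y}{1+\tanh z\tanh y}=y+\sum_{k\ge2}f_k(z)y^k,\qquad f_2=-\tanh z .$$
Cauchy's estimate gives $|f_k|+|\partial_zf_k|\le C2^k$ uniformly in $z$. Put
$$\gamma=\langle\partial_yf(y)\rangle,\qquad \kappa_0(z)=\frac{\cosh^2z}{\sigma},\qquad \kappa=\frac{\kappa_0}{\gamma}=\frac1{\sigma\langle S'(x)\rangle}\ge\frac1\sigma .$$
Define the multilinear maps
$$\Pi(v_1,\dots,v_k)=P(v_1\cdots v_k)-\sum_i\Big\langle\prod_{j\ne i}v_j\Big\rangle v_i ,\qquad v_i\in H.$$
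Then $Pf(y)=\gamma y+\sum_{k\ge2}f_k\Pi(y,\dots,y)$ when $|y|_\infty<1/2$.

Change time by $dt=\kappa\,d\tau$ and denote $d/d\tau$ by a prime. With $L=W-\rho$ and $y=rv$, the network becomes
$$z'=-\kappa z+\frac{\mu r}{\sigma}\,m\cdot(v+Q),\qquad r'=(\rho-\kappa)r,\qquad v'=Lv+WQ, \tag{2}$$
$$Q=\gamma^{-1}\sum_{k\ge2}f_k(z)\,r^{k-1}\,\Pi(v,\dots,v).$$
The splitting $y=rv$ is not unique: (2) is invariant under the rescaling $(r,v)\mapsto(r/c,cv)$. The truncation of [1] amounts to setting $Q=0$ and $\gamma=1$, and keeping $v$ in the leading plane.

Let $\mathcal P_i$ be the spectral projections of $W$, and put $\mathcal P=\mathcal P_1+\mathcal P_2$, $\mathcal P^c=1-\mathcal P$ and $E=\mathcal PH$. Normalize the eigenvector $\mathbf e$ of $\lambda_1$ by $m\cdot\mathbf e=1$. The vectors $u_\theta=\Re(e^{i\theta}\mathbf e)$ then satisfy $m\cdot u_\theta=\cos\theta$.

## IV. STABILITY EXPONENTS

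We use $\|W\|_{op}\le3$ w.h.p. and four known facts about real Gaussian matrices.

**(F1)** [9] For a sequence $\gamma_n\sim\frac12\log n$, write the eigenvalues in the upper half-plane as $1+\sqrt{\gamma_n/4n}+a/\sqrt{4\gamma_nn}+ib/(\gamma_nn)^{1/4}$. On each region $a\ge a_0$, the points $(a,b)$ converge to a Poisson process of intensity $\pi^{-1/2}e^{-a-b^2}$. The largest real eigenvalue is $1+O(n^{-1/2})$ in probability.

Consequently $\bar\omega=\omega(n\log n)^{1/4}\Rightarrow2^{-1/4}|\mathcal N|$. Moreover, with $\nu=n^{-1/2}/\log n$, w.h.p.
$$\tfrac13\le(\rho-1)\sqrt{n/\log n}\le\tfrac12,\qquad \Re\lambda_i\le\rho-3\nu\quad(i\ge3). \tag{3}$$

**(F2)** The nonreal eigenvalues have intensity at most $n/\pi$ [10]. Their intensity weighted by $\|\mathcal P_i\|_{op}^2$ is at most
$$Cn\big(1+(\sqrt n|\Im\lambda|)^{-1}\big)\,\mathbb E(n-\mathsf Z)_+,\qquad \mathsf Z\sim\text{Poisson}(n|\lambda|^2).$$
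This follows from [11, Theorem 2.5], whose last factor equals $\mathbb E(N-1-\mathsf Z)_+$ for matrices of size $N$.

**(F3)** [12] For real $\lambda$, $\mathbb P(\|(W-\lambda)^{-1}\|_{op}\ge1/\delta)\le Cn\delta$. Integrating in $\lambda$ and letting $\delta\to0$, as in [13], shows that the real eigenvalues weighted by $\|\mathcal P_i\|_{op}$ have intensity at most $Cn$.

**(F4)** [10] On the invariant plane of a nonreal pair $\lambda,\bar\lambda$, the operator $W$ has matrix $\begin{pmatrix}\Re\lambda&b\\-c&\Re\lambda\end{pmatrix}$ in some orthonormal basis, with $bc=(\Im\lambda)^2$ and $b\ge c>0$. Under the intensity measure, the conditional density of $\delta=b-c$ given $\lambda$ is proportional to $\delta e^{-n\delta^2/2}(\delta^2+4(\Im\lambda)^2)^{-1/2}$.

We measure matrices in the norm
$$\|M\|_\star=n^{-1/2}\big(\|M\|_{HS}+|\operatorname{Tr}M|\big).$$

**Lemma 1.** *For a real polynomial $F(x)=\sum_{k=1}^NF_kx^k$, we have $\mathbb E\|F(W)\|_\star^2\le Ce^{CN^2/n}\sum F_k^2$.*

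*Proof.* Let $Y_{kl}=(n-1)^{-1}\mathbb E\operatorname{Tr}((W^k)^tW^l)$. Householder reduction fixing the first basis vector turns $W$ into a Hessenberg matrix with independent entries. These are $\chi_{n-1-i}/\sqrt n$ on the subdiagonal and $N(0,1/n)$ on and above the diagonal.

Hence $Y_{kl}\ge0$ is a sum over two paths of lengths $k,l$ that start at site $1$ and have a common endpoint. Each step is either a climb $i\to i+1$ or a jump $i\to j\le i$, to which we assign the size $i-j+1$. The sizes along a path sum to at most its length. Since $\mathbb E\chi_n^d\le(n+d)^{d/2}$, the climbs contribute at most $e^{2N^2/n}$. By Wick's formula the jumps are matched into $p$ identical pairs, with weight $n^{-p}$.

Fix $k$ and let $l\le N$ vary. List the jumps in order, those of the first path first. Record the matching, the number of jumps in the first path, and the time and size of the earlier jump of each pair. These data determine both paths. Indeed, the later jump of a pair occurs when the path has climbed to its known starting site, and the second path ends at the endpoint of the first. The number of records is at most
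$$(2p-1)!!\,(2p+1)\binom{2N}p^2\le\frac{(24N^2)^p}{p!}.$$
Thus $\sum_{l\le N}Y_{kl}\le e^{26N^2/n}$, and Schur's test bounds the Hilbert–Schmidt norm.

Gaussian integration by parts gives $0\le\mathbb E\operatorname{Tr}W^k\le\sum_{i+j=k-2}Y_{ij}$ for $k\ge1$. The Poincaré inequality gives $\operatorname{Var}\operatorname{Tr}F(W)\le n^{-1}\mathbb E\|(\partial_xF)(W)\|_{HS}^2$. Together they yield $\mathbb E|\operatorname{Tr}F(W)|^2\le CN^2e^{CN^2/n}\sum F_k^2$. ∎

Set
$$M_j(s)=L^je^{sL}\mathcal P^cW,\qquad h_j(s)=\|M_j(s)\|_\star+n^{-1}e^{-2\nu s},\qquad [s]=\min(s,1/\omega).$$
A *profile* is a function $d\ge1$ such that $\int d^{-1}=O(\log n)$ uniformly over intervals of length $1/\omega$. Write $\mathcal I[h]=\int_0^\infty e^{\nu s}h(s)\,d(s)^{-1}ds$.

**Lemma 2.** *There is $\beta\in(0,1/10)$ such that w.h.p. $\|\mathcal PW\|_\star\le n^{-\beta}$, $\sum_i\|\mathcal P_i\|_{op}\le n^2$, $\sup(h_0+h_1)\prec1$, and for every profile*
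$$\mathcal I\big[h_0+[s]h_1\big]\prec\frac{n^{-\beta}}\omega,\qquad \mathcal I\big[h_1+[s]h_2\big]\prec1,\qquad \mathcal I\big[h_1\mathbb 1_{s\ge1/\omega}\big]\prec n^{-\beta}. \tag{4}$$
*Moreover $\int_0^{1/\omega}h_1^2$ is tight.*

*Proof.* Let $s_0=c_0\sqrt{n\log n}$ with $c_0$ small. Expectations are restricted to the event on which (3) holds, $\|W\|_{op}\le3$, and the real eigenvalues are at most $1+s_0/n$.

*Long times.* Consider
$$\Sigma=n^{-1/2}\sum_i\|\mathcal P_i\|_{op}\,(1+n^{1/4}|\lambda_i-1|)^2\,e^{s_0(\Re\lambda_i-1)}.$$
For $|\lambda|\le3$ and $a>0$, Chernoff's bound gives $\mathbb E(n-\mathsf Z)_+\le a^{-1}\exp(an(1-|\lambda|^2)+5na^2)$. Take $a=s_0/2n$ inside the unit disk and $a=2s_0/n$ outside. By (F2) and Cauchy–Schwarz, the nonreal eigenvalues contribute to $\mathbb E\Sigma$ at most
$$Cn^{3/4+Cc_0^2}\int_{|\lambda|\le3}\big(1+(\sqrt n|\Im\lambda|)^{-1/2}\big)(1+n^{1/4}|\lambda-1|)^2e^{-s_0(||\lambda|-1|/2+|\lambda|-\Re\lambda)}\,d^2\lambda .$$
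The integral is $O(s_0^{-3/2})$. By (F3), the real eigenvalues contribute $O(n^{c_0^2})$. Hence $\Sigma\le n^{Cc_0^2}$ w.h.p. The same facts give $\mathbb E\sum\|\mathcal P_i\|_{op}\le Cn^{3/2}$.

Now $e^{-s_0(\rho-1)}\le n^{-c_0/3}$ and $\|\mathcal P_i\|_\star\le2n^{-1/2}\|\mathcal P_i\|_{op}$. With $\beta=c_0/4$, the spectral expansion gives $\|\mathcal PW\|_\star\le n^{-\beta}$ and, for $j\le2$,
$$h_j(s)\le k_j(s)\mathbb 1_{s\le s_0}+O_\prec(n^{-\beta}\omega^je^{-2\nu s}),\qquad k_j(s)=\|L^je^{sL}W\|_\star .$$
The last term satisfies (4), because $\int e^{-\nu s}d^{-1}\prec\omega/\nu\prec1/\omega$.

*Short times.* Apply Lemma 1 to $x(x-1)^je^{s(x-1)}$, $j\le3$, truncated at degree $8s+\log^2n$. Cauchy's estimate on $|x|=9$ shows that the truncation error is $O(n^{-100})$. By Parseval's identity, the squared coefficients sum to $O((1+s)^{-j-1/2})$.

Replacing $W-1$ by $L$ brings a factor $e^{-2s(\rho-1)}$, which cancels $e^{Cs^2/n}$ for $s\le3s_0$ when $c_0$ is small. In that range $(\rho-1)^2\le(1+s)^{-1}$, so
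$$\mathbb E\,k_j(s)^2\le C(1+s)^{-j-1/2}.$$
This gives the tightness claim. By Markov's inequality, w.h.p. $\int k_j^2\prec A^{1/2-j}$ on every dyadic block $A\le1+s\le2A$ that meets $[0,s_0]$.

Divide such a block into intervals $I$ of length comparable to $\min(A,1/\omega)$. Since $|\partial_sk_j|\le k_{j+1}$ and $\sqrt A\prec1/\omega$,
$$\sum_I\sup_Ik_j^2\le\frac{C}{\min(A,1/\omega)}\int k_j^2+2\int k_jk_{j+1}\prec A^{-j}.$$
In particular $k_j\prec1$. By Cauchy–Schwarz, the block contributes $O_\prec(A^{-j/2}(1+\omega A)^{1/2})$ to $\mathcal I[k_j]$. Summing over the $O(\log n)$ blocks proves (4), since $\omega^{1/2}\prec n^{-\beta}$. ∎

## V. NONLINEAR TERMS

The norm $\|M\|_\star$ describes the action of $M$ on a random vector independent of $W$. The vector $Q$ depends on $W$ through the entire past. The next lemma shows that the same bound applies to it at all times. We use the conditioning method of Bolthausen [14] and the divergence-free nonlinearities of orthogonal message passing [15], and turn the resulting estimates into a norm.

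**Lemma 3.** *Fix $D$. W.h.p. there are norms $\|\cdot\|$ and $\|\cdot\|_\circ$ on $H$ such that, for all vectors in $H$:*

1. *$|v|_\infty+|m\cdot v|\prec\|v\|\le\sqrt n|v|$, and $\|u\|\le2|u|$ for $u\in E$.*
2. *$|m\cdot\phi|\le\|\phi\|_\circ\le n|\phi|$, and $\|\Pi(v_1,\dots,v_k)\|_\circ\prec\prod\|v_i\|$ for $2\le k\le D$.*
3. *$\|\mathcal PW\phi\|\le n^{-\beta}\|\phi\|_\circ$, and $\|M_j(s)\phi\|\le2h_j(s)\|\phi\|_\circ$ for $j\le2$ and $s\ge0$.*

*Proof.* Write $W=OW_0O^t$, with $W_0$ a copy of $W$ and $O$ an independent Haar orthogonal map of $H$. Condition on $W_0$. Let $\mathcal M$ consist of $\mathcal PW$ and the $M_j(s)$ with $j\le2$ and $s\in n^{-2}\mathbb Z\cap[0,n]$, each normalized to $\|M\|_\star=1$. Each has the form $OM^0O^t$ with $M^0$ fixed.

Consider rooted trees labelled as follows. A leaf carries the image under $O$ of a vector from a fixed orthonormal basis of $H$, or from one of the leading plane of $W_0$. An internal node has between $2$ and $D$ children and carries some $M\in\mathcal M$. Its value is $w=M\phi$, where $\phi=\Pi(w_1,\dots,w_k)$ and the $w_i$ are the values of the children. We claim that for a fixed shape, uniformly in the labels,
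$$|w|_\infty+|m\cdot w|+|\phi|+|m\cdot\phi|\prec1. \tag{5}$$
In (5) and its proof, $\prec$ means a bound up to $n^\epsilon$, with probability at least $1-n^{-C}$, for every $\epsilon$ and $C$.

*Revealing $O$.* Evaluate the tree, leaves first. This takes a bounded number of multiplications by $O$ ("forward") or $O^t$ ("backward"). By Gram–Schmidt, each reveals at most one new pair of unit vectors $\mathbf b_j=O\mathbf a_j$, orthogonal to the earlier pairs.

At a forward step, $\mathbf a_j$ is known and $\mathbf b_j$ is conditionally uniform on a sphere. Realize it by projecting and normalizing a new standard Gaussian vector $\mathbf g_j\in\mathbb R^n$. Then $|\mathbf b_j-\mathbf g_j|\prec n^{-1/2}$.

At a backward step, $\mathbf b_j$ is known and $\mathbf a_j$ is conditionally uniform on the unit sphere of a subspace of bounded codimension. Concentration of linear and quadratic forms gives, for backward indices $i,j$ and every label $M$,
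$$|M^0\mathbf a_j|+|(M^0)^t\mathbf a_j|\prec1,\qquad \langle\mathbf a_i\,M^0\mathbf a_j\rangle\prec n^{-1/2}. \tag{6}$$
The case $i=j$ uses the trace in $\|M\|_\star$.

Every $\mathbf b_j$, $\phi$ and $w$ has the form $p(\mathbf g)$: a polynomial of bounded degree in the $\mathbf g_j$, with random coefficients, evaluated entrywise. Apply concentration to the finitely many Hermite polynomials involved, and use $\sum m_i=0$. Simultaneously for all such $p,q$,
$$\langle p(\mathbf g)q(\mathbf g)\rangle=\mathsf E[pq]+O_\prec(n^{-1/2})\|p\|_2\|q\|_2,\qquad |p(\mathbf g)|_\infty+|m\cdot p(\mathbf g)|\prec\|p\|_2. \tag{7}$$
Here $\mathsf E$ and $\|\cdot\|_2$ refer to the standard Gaussian measure, with the coefficients held fixed.

*Induction on the tree.* We show that each value is $\ell(\mathbf g)+O_\prec(n^{-1/2})$, where $\ell$ is a linear form with coefficients $O_\prec(1)$. By (7), the error can be measured in either $|\cdot|$ or $|\cdot|_\infty$. The statement holds at the leaves. If it holds for the children of a node, then $\phi=p(\mathbf g)+O_\prec(n^{-1/2})$, with
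$$p=\prod_i\ell_i-\mathsf E\prod_i\ell_i-\sum_i\mathsf E\Big[\prod_{j\ne i}\ell_j\Big]\ell_i .$$
By Gaussian integration by parts, $p$ is orthogonal to all linear forms. Hence in $O^t\phi=\sum_j\langle\phi\,\mathbf b_j\rangle\mathbf a_j$ the forward coefficients are $O_\prec(n^{-1/2})$, and the backward ones are $O_\prec(1)$.

Since $\|M^0\|_{op}\le\sqrt n$, (6) shows that $w^0=M^0O^t\phi$ satisfies $|w^0|\prec1$, and that $\langle w^0\mathbf a_i\rangle\prec n^{-1/2}$ for every backward $i$. After one more forward step, $w=\sum_j\langle w^0\mathbf a_j\rangle\mathbf b_j$ has the required form. With (7), this proves (5).

*The norms.* Fix $\epsilon>0$ and let $|t|$ be the number of internal nodes of a tree $t$. There are polynomially many labelled trees with $|t|\le1+D/\epsilon$. So w.h.p. the left side of (5) is at most $n^\epsilon$ for all of them. Let the unit ball of $\|\cdot\|$ be the symmetric convex hull of the vectors $n^{-\epsilon|t|}w_t$ with $|t|\le1/\epsilon$. This gives item 1. Define
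$$\|\phi\|_\circ=\max\Big(|\phi|,\ |m\cdot\phi|,\ \max_{M\in\mathcal M}\|M\phi\|\Big).$$

By multilinearity, it suffices to check the product bound on the generating vectors. For these, $M\Pi(v_1,\dots,v_k)=n^\epsilon\cdot n^{-\epsilon|t|}w_t$ for some tree $t$. The vector $n^{-\epsilon|t|}w_t$ is either a generator or has norm at most $n^{-1}\sqrt n\,n^\epsilon\le1$. This gives item 2.

Item 3 holds on the grid by definition. It extends to $[0,n]$ because changing $s$ by $n^{-2}$ multiplies $M_j(s)$ by a matrix $1+O(n^{-2})$. For $s>n$ it follows from $\|M_j(s)\|_{op}\le Cn^2e^{-3\nu s}$. Finally, let $\epsilon\to0$ slowly. ∎

To locate the threshold within a constant factor, we need the quadratic term without the loss $n^{o(1)}$. Put $b(\theta)=m\cdot u_\theta^2$, $K(s)=\max_\theta|m\cdot M_1(s)Pu_\theta^2|$, and
$$\Lambda=\bar\omega+\bar\omega^{-1}+\max_\theta\big(|u_\theta|+|u_\theta|^{-1}+|m\cdot WPu_\theta^2|\big)+\int_0^{1/\omega}(K^2+h_1^2).$$

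**Lemma 4.** *The variables $\Lambda$ and $\max|b|$ are tight. There is $C_0$ such that, for every fixed $B\ge1$, the probability of*
$$\mathcal E_B=\{\Lambda\le C_0,\ b(\pi/2)\ge B,\ \max|b|\le2B\}$$
*stays bounded away from zero as $n\to\infty$.*

*Proof.* By (F4), w.h.p. every nonreal pair has $\delta\le n^{-1/3}=o(\omega)$. Thus $\mathbf e$ is a multiple of $q_1+i(1+o(1))q_2$, where $(q_1,q_2)$ is an orthonormal basis of $E$. This frame is uniform and independent of $W_0$.

Realize it by centering and orthonormalizing two Gaussian vectors. Up to $o(1)$ errors, the three families
$$m\cdot q_i,\qquad m\cdot q_iq_j\ \ (i\le j),\qquad \sqrt n\langle q_iq_jq_k\rangle$$
are sums of independent Hermite polynomials of degrees one, two and three. Since $\max|m_j|\to0$, they converge to three independent Gaussian families. The first two are nondegenerate.

Given $W_0,q_1,q_2$, the law of $W$ is invariant under rotations of $H\ominus E$. Let $M$ be $W$ or $M_1(s)$, and let $\phi=P(q_iq_j)$. In $m\cdot M\phi=\sqrt n\langle(\sqrt nm)\,M\phi\rangle$, split $\sqrt nm$ and $\phi$ along $E$ and $H\ominus E$. Their components in $E$ are $n^{-1/2}$ times members of the first and third families.

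For unit vectors $v,w$, the conditional second moment of $\langle v\,Mw\rangle$ is $O(\|M\|_\star^2/n)$ if both lie in $H\ominus E$. It is $O(\|M\|_\star^2)$ if one lies in $E$, and at most $n\|M\|_\star^2$ if both do. Hence
$$\mathbb E\big[(m\cdot M\phi)^2\mid W_0,q_1,q_2\big]\le Z\|M\|_\star^2 ,$$
where $Z$ is a continuous function of the first and third families and of $\langle q_i^4\rangle=3+o(1)$. Tightness now follows from Lemma 2.

For $\mathcal E_B$, first restrict $W_0$ and the first and third families to events of positive probability on which the quantities above, and $|\mathbf e|^{\pm1}$, are bounded. The conditions on $b$ then hold on an open set of values of the second family. Finally, the conditional Markov inequality gives $\Lambda\le C_0$ with conditional probability at least $1/2$, for a $C_0$ independent of $B$. ∎

## VI. RELAXATION OSCILLATIONS

The rest of the argument is deterministic. We assume the conclusions of Lemmas 2 and 3, and that $\Lambda$ and $\max|b|$ are bounded by constants. By Lemma 4, this suffices for Theorem 1.

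Write $v=u+w$, with $u=\mathcal Pv=\Re(\zeta\mathbf e)$ and $\theta=\arg\zeta$. Unless stated otherwise, we rescale $(r,v)$ at each time so that $|\zeta|=1$. Put
$$G=m\cdot v,\qquad g=G/\omega,\qquad d=1+|g|,\qquad R=\mu\omega r/\sigma ,$$
so that $r=\sigma\varepsilon\omega R$.

Fix $0<\alpha\le\beta/2$ and take $D\ge10/\alpha$. Call a state *regular* if $r\le n^{-\alpha}$ and $\|w\|\le n^{-\alpha}$. At a regular state, Lemma 3 gives
$$\|Q+r\tanh z\,Pu^2\|_\circ\le n^{-\alpha/2}r,\qquad \|\partial_vQ\,\hat v\|_\circ\prec r\|\hat v\|,\qquad \gamma=1+O_\prec(r^2). \tag{8}$$
The terms of degree above $D$ are bounded using $\|\phi\|_\circ\le n|\phi|$. The first estimate also holds after differentiation in $p=(z,\log r)$, and the last after differentiation in $p$ or $v$.

Before rescaling, $\zeta'/\zeta=i\omega+O_\prec(n^{-\beta}r)$. So the rescaling changes $r'/r$ and $G'$ only by $O_\prec(n^{-\beta}r)$. At regular states, therefore, $G=\cos\theta+o(1)$, $\theta'=\omega+O_\prec(n^{-\beta}r)$, and
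$$z'=-\kappa z+R(g+\eta),\qquad R'=(1-\kappa+o(1))R, \tag{9}$$
where $\kappa=(1+o(1))\kappa_0(z)$ and $\eta=-\sigma\varepsilon R\,(b(\theta)\tanh z+o(1))$.

**Lemma 5.** *Suppose a solution is regular on $[0,\tau]$, that $\|w(0)\|\le n^{-10}$, and that $r(\tau-s)=O(\omega/d_1(s)+r(\tau)e^{-cs})$ for some profile $d_1$. Then at time $\tau$,*
$$\|w\|\prec n^{-\beta}+r,\qquad \|Lw\|\prec\omega+r,\qquad |G'+\omega\sin\theta|\le C\bar r+n^{-\beta/2}\omega .$$
*Here $\bar r=r(\tau)+\big(\int_0^{[\tau]}r(\tau-s)^2ds\big)^{1/2}$, and $C$ depends only on the bound on $\Lambda$.*

*Proof.* Use (2) with the fixed scale $|\zeta(\tau)|=1$. The hypothesis on $r$ gives $|\zeta(\tau-s)|\le2e^{\nu s}$. Duhamel's formula reads
$$w(\tau)=e^{\tau L}w(0)+\int_0^\tau M_0(s)Q(\tau-s)\,ds. \tag{10}$$
The first term and its image under $L$ have norm at most $n^{-7}e^{-2\nu\tau}$. The first two claims follow from (4), (8) and Lemma 3.

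Next, $G'=-\omega\sin\theta+m\cdot Lw+m\cdot WQ+o(r)$, and $|m\cdot WQ|\le Cr$. In $m\cdot Lw$, the lags $s\ge1/\omega$ contribute $O_\prec(n^{-\beta}\omega)$ by (4). By (8), the other lags contribute at most $C\int_0^{[\tau]}(K+h_1)(s)\,r(\tau-s)\,ds$. This is at most $C\bar r$ by Cauchy–Schwarz. ∎

Fix $z_0>0$ with $\kappa_0(z_0)<1$. While $|z|\le z_0$, the amplitude $R$ grows at an exponential rate bounded below.

**Lemma 6.** *Suppose (9) holds on an interval starting at $0$, with $|\eta|\le d/4$, $|g'|\le2$, and $|g'|\ge1/2$ whenever $|g|\le100$. Suppose $|z(0)|<1$ and $Rd(0)=o(1)$. Then $Rd<R_0$ and $|z|\le C$ throughout, and $Rd\ge c$ for $\tau\ge C\log(1/R(0))$. The constants depend only on $\sigma$.*

*Proof.* Suppose $Rd$ first reaches a large constant $R_0$ at time $\tau_1$. Since $(\log Rd)'\le4-\kappa$, we have $\tau_1\ge10$ and $Rd\ge e^{-40}R_0$ on $[\tau_1-10,\tau_1]$. In this window, $\{|g|<1\}$ is an interval of length at most $4$. So there is a subinterval of length $3$ on which, say, $g\ge1$. There
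$$z'\ge-\kappa z+e^{-40}R_0/4 .$$

Because $\int_1^\infty dz/(z\cosh^2z)<\infty$, for $R_0$ large this drives $z$ above any prescribed level within unit time, from any starting value, and keeps it there. Then $\int\kappa>40$ over the window. So $Rd(\tau_1)<Rd(\tau_1-10)$, a contradiction. The bound on $z$ follows from $|z'+\kappa z|\le2R_0$.

For the lower bound, let $U=R(\ell+|g|)$ with $\ell$ a large constant. Then $|z'+\kappa z|\le2U$ and $(\log U)'=1-\kappa+O(1/\ell)+o(1)$. While $U$ is below a small constant, $|z|$ falls below $z_0$ in bounded time, during which $U$ loses at most a constant factor. After that, $U$ grows exponentially. ∎

**Proof of Theorem 1.** Now $\varepsilon\to0$. Let $\mathcal A$ be the set of states with $|z|<1$, $0<R<1/n$ and $\|w\|<n^{-10}$. It is open, connected and symmetric. Consider a solution starting in $\mathcal A$.

*Step 1: synchrony persists.* Initially,
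$$\|w\|<n^{-\alpha},\qquad Rd<R_0,\qquad |g'+\sin\theta|<1/4 .$$
Up to the first time at which one of these fails, we have $r\le C\varepsilon\omega/d$. So the state is regular, $\theta'=(1+o(1))\omega$, and $\eta=O(\varepsilon)$.

Where $|G|\le1/2$, the function $g$ is monotone with $|g'|\ge1/2$. Hence $d$ is a profile, and $\int d^{-2}\le C$ on intervals of length $1/\omega$. Thus $\bar r\le C\varepsilon\omega$. Lemmas 5 and 6 show that all three inequalities are still strict at that time. They therefore hold forever, and
$$g'=-\sin\theta+o(1),\qquad \|Lv+WQ\|\prec\omega,\qquad |y|_\infty\prec r\le\frac C{\mu\omega d}. \tag{11}$$
Also $|z|\le C$, and eventually $Rd\ge c$.

*Step 2: plateaus.* At late times with $g\ge\ell$, the pair $(z,I)=(z,Rg)$ lies in a fixed compact subset of $\{I>0\}$. Up to errors $O(1/\ell)+o(1)$, it solves
$$z'=-z\kappa_0(z)+I,\qquad I'=(1-\kappa_0(z))I .$$
Every solution of this system with $I>0$ enters the invariant region $z>0$. Otherwise $z$ would increase to $0$ while $I$ grew exponentially. In that region the function $V=\int_{z_*}^z(\kappa_0-1)+I-z_*\log I$ satisfies
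$$V'=-(\kappa_0-1)(z\kappa_0-z_*)\le0 .$$

By LaSalle's principle, $(z_*,z_*)$ attracts compact subsets of $\{I>0\}$ uniformly. Gronwall's lemma then gives, for every $\delta>0$, a constant $\ell_\delta$ such that for large $n$ and at late times
$$|g|\ge\ell_\delta\quad\Longrightarrow\quad|(z,Rg)-\operatorname{sgn}(g)(z_*,z_*)|\le\delta. \tag{12}$$

Write the first two equations of (2) as $p'=\Phi(p,v)$. Since $\mu r^2=O(\varepsilon)$,
$$\partial_p\Phi=\begin{pmatrix}-\partial_z(z\kappa_0)&Rg\\-\partial_z\kappa_0&0\end{pmatrix}+o(1).$$
This matrix is bounded. By (12), it is close to one of two fixed matrices with negative trace and positive determinant, except during switches of bounded duration. The switches are about $\pi/\omega\to\infty$ apart. Hence its propagator over a time $s$ has norm at most $Ce^{-cs}$.

*Step 3: transverse contraction.* Let $\tau_0<\tau_1$ be late zeros of $G$ with $\tau_1-\tau_0\asymp\sqrt n\log^3n$. On this window $\int r\prec1$. In this step we use (2) with the fixed scale $|\zeta(\tau_0)|=1$, so that $|\zeta|=1+o(1)$ on the window.

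Let $(\hat p,\hat v)$ solve the linearization of (2), and put $N_0=|\hat p(\tau_0)|+\|\hat v(\tau_0)\|$. A perturbation displaces the switches, and we subtract this displacement before estimating. Let $\Delta$ equal $m\cdot\hat v/G'$ at the zeros of $G$ in the window, be affine between them, and be constant before $\tau_0$. Set
$$\check p=\hat p-\Delta p',\qquad \check v=\hat v-\Delta v',\qquad \check Q=\partial_pQ\,\check p+\partial_vQ\,\check v .$$
Then $m\cdot\check v=0$ at the zeros of $G$, and
$$\check p'=\partial_p\Phi\,\check p+\partial_v\Phi\,\check v-\Delta'p',\qquad \check v'=L\check v+W\check Q-\Delta'v'. \tag{13}$$

Put $\tilde u=\mathcal P\check v+\Delta Lu$ and $\check w=\mathcal P^c\check v$. Direct differentiation gives
$$\tilde u'=L\tilde u+\mathcal PW(\check Q-\Delta'Q)+\Delta\,L\mathcal PWQ. \tag{14}$$
Similarly, $\check w'=L\check w+\mathcal P^cW(\check Q-\Delta'Q)-\Delta'Lw$. Insert (10) in Duhamel's formula for this equation and exchange the integrals:
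$$\begin{aligned}\check w(\tau)={}&e^{(\tau-\tau_0)L}\check w(\tau_0)+\int_0^{\tau-\tau_0}M_0(s)(\check Q-\Delta'Q)(\tau-s)\,ds\\&-\int_0^\tau\big(\Delta(\tau)-\Delta(\tau-s)\big)M_1(s)Q(\tau-s)\,ds-\big(\Delta(\tau)-\Delta(\tau_0)\big)Le^{\tau L}w(0).\end{aligned} \tag{15}$$

We treat two cases together: either $\vartheta=0$, or $\vartheta=\nu$ and $\tilde u(\tau_1)=0$. All bounds below on the perturbation carry the weight $e^{\vartheta(\tau-\tau_0)}$. Let $N_v$ and $N_p$ be the weighted suprema of $\|\tilde u\|+\|\check w\|$ and of $|\check p|$ on the window. In the integrals, the weight and the change of scale before $\tau_0$ together cost at most $Ce^{\nu s}$, which $\mathcal I$ allows.

At a zero of $G$ we have $\Delta\,m\cdot Lu=m\cdot(\tilde u+\check w)$ and $|m\cdot Lu|\sim\omega$. Hence
$$\omega|\Delta|+|\Delta'|+\|\check v\|\prec N_v,\qquad |\Delta(\tau)-\Delta(\tau-s)|\prec e^{\vartheta s}[s]N_v .$$
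Apply the first bound of (4) to (15). Integrate (14) forward from $\tau_0$ if $\vartheta=0$, and backward from $\tau_1$ if $\vartheta=\nu$. Its source is $O_\prec(n^{-\beta}r(N_v+N_p))$, and $e^{sL}$ acts on $E$ by rotating $\zeta$. We obtain
$$N_v\prec n^{-\beta}(N_v+N_p)+n^3N_0. \tag{16}$$

Next estimate $m\cdot\check v'$ from (13), computing $L\check w$ from (15). The two terms containing $\partial_pQ\,\check p$ are bounded exactly as in Lemma 5, by $(C\bar r+n^{-\beta/2}\omega)N_p=o(\omega)N_p$. By (11) and the second bound of (4), all other terms are $O_\prec(\omega N_v+n^3N_0)$.

The function $m\cdot\check v$ vanishes at the nearest zero of $G$, which is at distance $O(d)$. Therefore
$$|m\cdot\check v|\le\omega d\,\big(o(1)N_p+O_\prec(N_v+n^4N_0)\big).$$
On the other hand, $|\partial_v\Phi\,\check v|\le C(\omega d)^{-1}|m\cdot\check v|+O_\prec(\|\check v\|)$ and $|p'|\le C$. Step 2 and (13) now give
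$$N_p\le o(1)N_p+O_\prec(N_v+n^4N_0).$$
With (16), this yields $N_v+N_p\le n^5N_0$ in both cases.

The linearized system has two special solutions. The time shift $(p',v')$ has $\tilde u=Lu$. The rescaling $\hat p=(0,-1)$, $\hat v=v$ has $\tilde u=u$. Given any solution, the case $\vartheta=0$ shows that we can arrange $\tilde u(\tau_1)=0$ by subtracting these two with coefficients at most $n^6N_0$. For the modified solution, the case $\vartheta=\nu$ gives
$$|\check p(\tau_1)|+\|\check v(\tau_1)\|\le n^{13}e^{-\nu(\tau_1-\tau_0)}N_0\le e^{-c\log^2n}N_0 .$$

In the original variables, the special solutions are the vector field and zero. Also $R\asymp1$ at the zeros of $G$. So the passage map of the section $\{m\cdot x=0\}$ from $\tau_0$ to $\tau_1$ has derivative at most $1/2$ in the norm $|\hat z|+\mu|\hat y|$.

*Step 4: the cycle.* We conclude by a classical argument (compare [16]). Let $\Omega$ be the compact set of limit points of the crossings of the section. Let $\Psi$ be the $k$-th return map, with $k=2\lceil\omega\sqrt n\log^3n\rceil$. Crossings are uniformly transversal, so $\Psi$ is smooth near $\Omega$. We have $\Psi(\Omega)=\Omega$, and the derivative of $\Psi$ is at most $1/2$ on $\Omega$.

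Cover $\Omega$ by finitely many small balls centered on it and iterate $\Psi$. This covers $\Omega$ by the same number of arbitrarily small balls, so $\Omega$ is finite. The solution therefore converges to a hyperbolic attracting periodic orbit. Basins are open and $\mathcal A$ is connected, so all solutions from $\mathcal A$ converge to the same orbit $\Gamma$. By symmetry, $\Gamma=-\Gamma$.

For small $\delta$, the loop $\theta\mapsto\delta u_\theta$ lies in $\mathcal A$ and has winding number one in $\theta$. The flow carries it into a tubular neighborhood of $\Gamma$, and $\mathcal Py$ never vanishes on the way. So the winding number of $\Gamma$ divides one.

Hence the period in the time $\tau$ is $(1+o(1))2\pi/\omega$. The factor $\kappa$ is bounded, and by (12) it tends to $1$ outside a vanishing fraction of the period. With (F1), this proves (b), and (12) proves (c).

Finally, the linearization at rest is $\dot y=(\sigma W-1)y$. For generic $x_0$, the linear solution has $\|w\|<n^{-20}$ at some finite time $t_1$. For small $\delta$, the solution from $\delta x_0$ is as small as we wish up to $t_1$, and it lies in $\mathcal A$ at that time. With (11), this proves (a). ∎

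## VII. LOSS OF SYNCHRONY

We prove Theorem 2 on the event $\mathcal E_B$, with $B$ a large constant chosen last. The other constants may depend on $\sigma$, $C_0$ and $C_*$, but not on $B$. We have $\mu\omega^2\le C$. Since $\alpha$ can be taken arbitrarily small and $|y|\asymp r$ at regular states, it suffices to reach $r=n^{-2\alpha}$.

**Lemma 7.** *There is a constant $\ell$ with the following property. Let $B\ge\ell$. Suppose that at some time $\tau_*$ the hypotheses of Lemma 5 hold and*
$$|z|\le z_0,\qquad Br\ge\ell(\omega+|G|),\qquad \bar r\le\omega .$$
*Then the solution reaches a regular state with $r=n^{-2\alpha}$.*

*Proof.* As long as $|z|\le z_0$ and $r\le n^{-2\alpha}$, the amplitude $r$ grows exponentially. This lasts a time $O(\log n)$. During it, Lemma 5 keeps the state regular and gives $|G'|\le C(\omega+r)$. Also $\cos\theta=o(1)$, so $b(\theta)\ge B-o(1)$. Integrating,
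$$|G|\le|G(\tau_*)|+C\omega(\tau-\tau_*)+Cr\le C(B/\ell+1)\,r .$$
At $z=\pm z_0$ we therefore have
$$\pm(G+m\cdot Q)\le r\big(CB/\ell+C-B\tanh z_0+o(1)\big)<0$$
if $\ell$ is large. So $z$ cannot leave $[-z_0,z_0]$. ∎

**Proof of Theorem 2.** Fix a generic $x_0$, and take $t_1$ as at the end of Section VI. For small $\delta$, follow the solution from $t_1$ until $r=n^{-20}$. In this stage $|z'+\kappa z|\le nr$ and $r$ grows exponentially, so $\int r=O(n^{-20})$. By (10), at its end $\|w\|<n^{-10}$, $|z|<n^{-10}$, and
$$\theta=\theta_0(x_0,J)+\frac{\omega}{\rho-1/\sigma}\log\frac1\delta+O(n^{-10}). \tag{17}$$
Restart the clock at this time.

*(a)* Put $r_*=4\ell\omega/B$, and define $\tau_*=O(\log n)$ by $n^{-20}e^{(\rho-1/\sigma)\tau_*}=r_*$. By (17), there are arbitrarily small $\delta$ with $\theta(0)+\omega\tau_*=\pi/2+o(\omega)$ modulo $2\pi$.

Since $\kappa\ge1/\sigma$, we have $r(\tau_*-s)\le2r_*e^{-cs}$. So Lemma 5 applies up to $\tau_*$, with $d_1(s)=1+s$. Integrating its last estimate gives $|G-\cos\theta|\le Cr_*+o(\omega)$. For large $B$, therefore, $|G(\tau_*-s)|\le\omega(1+s)$.

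The forcing of $z$ at time $\tau_*-s$ is then at most
$$\mu r\,(|G|+3Br)\le CB^{-1}(1+s)e^{-cs}.$$
Hence $|z|\le C/B$ and $\int_0^{\tau_*}(\kappa-1/\sigma)\le C/B^2+o(1)$. For large $B$ we get $r(\tau_*)\ge r_*/2$ and $\bar r\le\omega$, so Lemma 7 applies.

*(b)* Now $\varepsilon\asymp1$. By (17), the values of $\log(1/\delta)$ with $|\cos\theta(0)|\ge n^{-1/8}$ have lower density $1-o(1)$. Take such a $\delta$. We choose constants in the order $1\ll k\ll k_1\ll B$.

Step 1 of Section VI remains valid until $|g|$ first falls to $k\sqrt B$. Indeed, on that interval $Rd\le R_0$ implies $|\eta|\le CB/d\le d/4$ and $\bar r\le C\omega B^{-1/4}$. The interval lasts at least $n^{1/9}$, so $c\le Rd\le R_0$ at its end. By symmetry, assume that $g>0$ there.

Set $\tilde R=\sqrt BR$ and $\tilde g=g/\sqrt B$, and continue until either $\tilde R=k_1$ or $g=0$. As long as $g'\le-1/2$, this stage lasts at most $2k\sqrt B$, so $\bar r\le Ck_1\sqrt k\,\omega B^{-1/4}$. Lemma 5 then maintains $|g'+1|\le1/4$. Equation (9) becomes
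$$z'=-\kappa z+\tilde R\tilde g-\tilde b\tilde R^2\tanh z+o(1),\qquad 0\le\tilde g\le k,\quad c\le\tilde b\le C.$$
As in Lemma 6, $|z|$ is bounded above and $\tilde R$ is bounded below, by constants independent of $B$.

Suppose $g$ reached $0$ first. Then $|\tilde R\tilde g|\le z_0/2\sigma$ on a final interval of length proportional to $\sqrt B$. There $|z|\le z_0$ after a bounded time, and $\tilde R$ grows exponentially past $k_1$. This is a contradiction, so $\tilde R$ reaches $k_1$ at some time $\tau_*$.

During the preceding unit of time, $\tilde R\ge e^{-2}k_1$. So $\operatorname{sgn}(z)z'\le-\kappa|z|-ck_1^2$ whenever $|z|\ge z_0$. For large $k_1$ this forces $|z(\tau_*)|\le z_0$, whatever the starting value. Finally,
$$Br(\tau_*)=\sigma\varepsilon\omega k_1\sqrt B\ge\ell\omega(1+k\sqrt B)\ge\ell(\omega+|G(\tau_*)|),$$
and Lemma 7 applies. ∎

## VIII. DISCUSSION

Theorem 1 confirms the mechanism proposed in [1] for the full Gaussian network, at any fixed $\sigma>1$, when the structure is strong enough. The rightmost eigenvalue selects the cycle reached from rest. Its amplitude is deterministic and places the gain at its critical value, as predicted in [5]. Its period grows with $n$ and remains random in the limit. For $m_j=\pm n^{-1/2}$, the threshold corresponds to mean synaptic weights of order $\sqrt{\log n}$.

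Theorem 2 identifies the obstruction at the threshold. It is the quadratic input $\mu\,m\cdot y^2$ during a switch, a term absent from the truncated model.

Several questions remain open. We give no lower bound on $\delta_0$, and we do not treat initial conditions of order one. Theorem 2 holds with positive probability and follows the spread up to $n^{-\alpha}$. It does not show that the spread becomes of order one, nor does it exclude other stable cycles. Lemma 3 relies on orthogonal invariance, so sparse and small-world networks would need a different argument.
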